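# A Short Proof of the Regret Bound for Experimental Design in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason, Jun, and Jain (2022) proved a gap-dependent regret bound for HOMER, an elimination algorithm for logistic bandits, whose leading term scales with the variance of the best arm. Their analysis rests on a fixed design confidence bound for the maximum likelihood estimator (MLE). That bound is proved through a matrix perturbation expansion and an implicit inequality for the estimation error. We give a short, self-contained proof of the regret bound that needs neither. One Newton step from the true parameter reaches a point where the gradient of the log-likelihood has dimension-free size, and concavity confines the MLE to a small ball around that point. The regret is then a sum of two geometric series. The proof applies to HOMER with its original constants and removes one term from the original bound.

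## 1 Introduction

For linear bandits with finitely many arms, elimination with optimal designs has a short analysis (Lattimore and Szepesvári 2020, Chapter 22). The least squares error is linear in the noise, so a scalar tail bound gives each arm a confidence width with no factor of $\sqrt d$.

Binary rewards call for the logistic model, in which an arm $x\in\mathbb R^d$ has mean $\mu(x^\top\theta_*)$ with $\mu(u)=1/(1+e^{-u})$. Here the MLE is not linear in the noise, and the reward variances can be exponentially small in $\|\theta_*\|$. The regret bound of Filippi et al. (2010) is proportional to the largest inverse variance. Faury et al. (2020) moved this factor to a lower order term, and Abeille, Faury, and Calauzènes (2021) made the leading term scale with the variance $v_*$ of the best arm.

For a fixed set of $K$ arms, Mason, Jun, and Jain (2022) introduced HOMER. Their main theorem gives it a leading term of order $\sqrt{dv_*T\log(KT)}$, and also a gap-dependent bound. The difficult step is imported from Jun et al. (2021, Theorem 1), who expand the likelihood equation at the MLE. The remainder of that expansion depends on the error being bounded, which leads to an implicit inequality. We know of no other proof of the regret bound. Related work is reviewed in the supplementary.

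We simplify the argument in two places.

**A direct confidence bound** (Lemma 1). We evaluate the gradient at the Newton iterate from $\theta_*$, a classical comparison point (Hjort and Pollard 1993; Bach 2010). This point is linear in the noise, so Bernstein's inequality controls its Taylor remainder directly. The MLE enters only at the end, when concavity gives its existence and its location together.

**One estimate for every round** (Lemma 4). We bound the length of round $k$ by two terms, one growing like $4^kv_*$ and one constant up to logarithms. Short rounds need no separate treatment, and the original bound's additive term that is logarithmic in the gap disappears.

The only results we quote are Bernstein's inequality, the size of a net of the sphere, and the elementary half of the Kiefer–Wolfowitz theorem.

## 2 Regret of HOMER for Logistic Bandits

Let $\mathcal X\subset\mathbb R^d$ be a set of $K\ge2$ arms. At time $t$ the learner pulls $x_t\in\mathcal X$ and receives a reward that, given the past, is Bernoulli with mean $\mu(x_t^\top\theta_*)$. As in the original theorem, the best arm $x_*$ is unique. The gaps and the regret are
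$$
\Delta_x=\mu(x_*^\top\theta_*)-\mu(x^\top\theta_*),\qquad \Delta=\min_{x\ne x_*}\Delta_x,\qquad R_T=\sum_{t=1}^T\Delta_{x_t}.
$$

**Notations.** Write $v_x=\dot\mu(x^\top\theta_*)$ for the variance of arm $x$, and set $v_*=v_{x_*}$ and $\kappa_0=\max_{x\in\mathcal X}1/v_x$. Let $\|x\|_M^2=x^\top Mx$. The symbol $\lesssim$ hides absolute constants.

When the arms under discussion do not span $\mathbb R^d$, we work in their span and project the parameters onto it. This changes none of their logits $x^\top\theta$. A design whose matrix is singular on that span has objective value $+\infty$.

**Logistic regression.** Fix arms $x_1,\dots,x_n$ and draw independent rewards $y_1,\dots,y_n$. The MLE $\hat\theta$ maximizes the log-likelihood $L$, a concave function with
$$
\nabla L(\theta)=\sum_s\big(y_s-\mu(x_s^\top\theta)\big)x_s,\qquad -\nabla^2L(\theta)=\sum_s\dot\mu(x_s^\top\theta)\,x_sx_s^\top .
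$$
Let $F=\sum_sv_{x_s}x_sx_s^\top$ be the Fisher information.

**Lemma 1.** *Let $\ell>0$, and let $\mathcal A\subseteq\mathcal X$ contain $x_1,\dots,x_n$. Suppose that $F$ is invertible on $\operatorname{span}\mathcal A\neq\{0\}$ and that $\xi=\max_{x\in\mathcal A}\|x\|_{F^{-1}}$ satisfies*
$$
\xi^{-2}\ge\max\{2.2(d+\ell),\;81\ell\}.\tag{1}
$$
*Then, with probability at least $1-(2|\mathcal A|+1)e^{-\ell}$, the MLE exists, is unique in the span, and satisfies*
$$
|x^\top(\hat\theta-\theta_*)|\le9\sqrt\ell\,\|x\|_{F^{-1}}\le1\qquad\text{for all }x\in\mathcal A.
$$

**Experimental design.** For a distribution $\lambda$ on a set of arms, let
$$
H_\lambda(\theta)=\sum_x\lambda_x\,\dot\mu(x^\top\theta)\,xx^\top .
$$
HOMER is supplied with a rounding procedure. For $n\ge r(\epsilon)$, the call $\texttt{Round}(n,\lambda,\epsilon)$ returns arms $x_1,\dots,x_n$ from the same set such that
$$
\sum_s\dot\mu(x_s^\top\theta)\,x_sx_s^\top\succeq\frac n{1+\epsilon}H_\lambda(\theta).\tag{2}
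$$
Mason, Jun, and Jain assume (2) for every $\theta$, with $r(\epsilon)=O(d/\epsilon^2)$. We need it only at the learner's current estimate. See Fiez et al. (2019) and Allen-Zhu et al. (2021) for rounding procedures.

### 2.1 From confidence widths to regret

HOMER is also supplied with a warmup procedure, which the theorem treats as a black box.

**Definition 1** (Mason, Jun, and Jain 2022). A warmup is *$\delta$-valid* if its output $\hat\theta_0$ satisfies $\max_{x\in\mathcal X}|x^\top(\hat\theta_0-\theta_*)|\le1$ with probability at least $1-\delta$.

We restate their algorithm with its constants unchanged.

> **Algorithm 1: HOMER.** Obtain $\hat\theta_0$ from the warmup and set $\mathcal X_1=\mathcal X$. For $k=1,2,\dots$, while $|\mathcal X_k|>1$:
>
> 1. Set $\ell_k=\log\big(4(2+K)Kk^2/\delta\big)$, $\ \ell_k'=\ell_k+\log\big(6(2+|\mathcal X_k|)\big)$, and $\gamma_k=\max\{d+\ell_k',\,6.1^2\ell_k'\}$.
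> 2. Over distributions $\lambda$ on $\mathcal X_k$, let $\lambda_k^G$ and $\lambda_k^H$ attain
> $$g_k=\min_\lambda\max_{x\in\mathcal X_k}\|x\|^2_{H_\lambda(\hat\theta_{k-1})^{-1}},\qquad h_k=\min_\lambda\max_{x\in\mathcal X_k}\dot\mu(x^\top\hat\theta_{k-1})^2\|x\|^2_{H_\lambda(\hat\theta_{k-1})^{-1}}.$$
> 3. Set $n_k^G=\lceil6(1+\epsilon)\gamma_kg_k\rceil$, $\ n_k^H=\lceil6(1+\epsilon)\,6.1^2\,3^3\,4^kh_k\ell_k\rceil$, and $n_k=\max\{n_k^G+n_k^H,\,r(\epsilon)\}$.
> 4. Let $\lambda_k$ be the distribution proportional to the entrywise maximum of $n_k^G\lambda_k^G$ and $n_k^H\lambda_k^H$.
> 5. Pull the arms $\texttt{Round}(n_k,\lambda_k,\epsilon)$ and compute the MLE $\hat\theta_k$ from these pulls alone.
> 6. Let $\mathcal X_{k+1}$ consist of the $x\in\mathcal X_k$ with $\max_{x'\in\mathcal X_k}\mu(x'^\top\hat\theta_k)-\mu(x^\top\hat\theta_k)<2\cdot2^{-k}$.
>
> Once one arm remains, pull it forever.

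If an MLE fails to exist, the algorithm may act arbitrarily. We count this case in the failure probability.

**Theoretical guarantees.** We prove the following form of the main theorem of Mason, Jun, and Jain (2022, Theorem 2).

**Theorem 2.** *Let $\delta\le e^{-1}$ and $\epsilon>0$. Run HOMER with a $\delta$-valid warmup whose regret is at most $R_B$. With probability at least $1-2\delta$, for all $T$ and all $\nu\in[0,1]$,*
$$
R_T\le R_B+T\nu+8r(\epsilon)+C(1+\epsilon)\left[\frac{dv_*}{\tau}\log\frac{K\log_2(8/\tau)}{\delta}+d\kappa_0\Big(d+\log\frac K\delta\Big)\right],
$$
*where $\tau=\Delta\vee\nu$ and $C$ is an absolute constant.*

The original statement takes $\epsilon$ constant and $r(\epsilon)=O(d/\epsilon^2)$. It bounds the regret, up to a doubly logarithmic factor, by
$$
R_B+\min_{\nu\ge0}\left(T\nu+\frac{dv_*}{\Delta\vee\nu}\log\frac K\delta+d\log\frac1{\Delta\vee\nu}\right)+d\kappa_0\Big(d+\log\frac K\delta\Big).\tag{3}
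$$
Theorem 2 implies this. The term $r(\epsilon)$ is absorbed by $d^2\kappa_0$, and for $\nu\le1$ the extra term $d\log(1/\tau)$ in (3) is nonnegative. Values $\nu>1$ add nothing: since $d\log\nu\le d\sqrt\nu\le(\nu+d^2)/2$ and $\kappa_0\ge4$, the expression in (3) is then at least $T/2\ge R_T/2$.

**Remark 1.** Lemma 1 also supplies a valid warmup, a variant of the naive one in the original paper. Suppose a bound $\bar\kappa\ge\kappa_0$ is known, and put $\ell=\log((2K+1)/\delta)$. Round the Kiefer–Wolfowitz design of $\mathcal X$ (Section C), using (2) at $\theta=0$, to $\max\{r(\epsilon),\lceil81(1+\epsilon)d\bar\kappa(d+\ell)\rceil\}$ pulls. Then $\xi^{-2}\ge81(d+\ell)$, so the resulting MLE is $\delta$-valid. In the setting of (3), this gives $R_B=O\big(d\bar\kappa(d+\log(K/\delta))\big)$.

The bound in expectation follows with no doubly logarithmic factor.

**Corollary 3.** *In Theorem 2, let $T\ge3$ and $\delta=1/T$, with $\epsilon$ constant and $r(\epsilon)=O(d/\epsilon^2)$. Then*
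$$
\mathbb E R_T\le R_B+O\left(\min\Big\{\sqrt{dv_*T\log(KT)},\ \frac{dv_*\log(KT)}\Delta\Big\}+d\kappa_0\big(d+\log(KT)\big)\right).
$$

# Supplementary Material

## A Scope and Limitations

Lemma 1 has larger constants than those stated by Jun et al. (2021), in both its condition and its width. HOMER's sample sizes are already large enough for them, so Theorem 2 loses nothing. We do not improve the lower order term $d^2\kappa_0$, and we do not revisit the original paper's separate results on its adaptive warmup.

## B Related Work

The closest result to Lemma 1 is Theorem 1 of Jun et al. (2021), which builds on Li, Lu, and Zhou (2017). Its proof has four stages:

1. Write the error as $G^{-1}\nabla L(\theta_*)$, for a secant matrix $G$ that depends on the MLE.
2. Expand $G^{-1}$ around $F^{-1}$.
3. Compare $G$ and $G-F$ with $F$ in terms of the unknown $D=\max_s|x_s^\top(\hat\theta-\theta_*)|$.
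4. Solve an implicit inequality for $D$ and substitute the result back.

We replace these stages with a scalar Taylor bound at an explicit point and a sign check on a sphere. We keep two of their ideas: controlling the score by Bernstein's inequality and a net, and bounding a remainder by a maximum over arms times a Euclidean norm.

Using convexity to place an estimator near the optimum of a quadratic approximation is classical (Hjort and Pollard 1993). Bach (2010, Proposition 2) does so for logistic regression through the Newton iterate. In coordinates where $F=I$, with $z=\nabla L(\theta_*)$, his deterministic bound on the distance is of order $\xi\|z\|^2$. Under (1), this quantity can be of order $\sqrt d$. Bounding the remainder at the Newton iterate by $\|z\|\max_s|x_s^\top z|$ instead gives order $\sqrt\ell$. Lemma 1 comes from this combination.

More recently, Li and Xu (2026) localize the fixed design MLE by a fixed-point argument and an expansion of the score equation. Bae and Lee (2026) compute a Newton correction on split samples in a contextual logistic bandit. Their estimator differs from HOMER's, and their leading regret term retains the largest inverse variance.

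The elimination induction below is standard. Our use of the Kiefer–Wolfowitz theorem and the comparison of an active arm's variance with $v_*$ follow Mason, Jun, and Jain (2022).

## C Proofs for Section 2

We use three standard facts. For the first two, see Vershynin (2018, Theorem 2.8.4 and Corollary 4.2.13).

* **Bernstein's inequality.** A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance $1$, exceeds $t>0$ with probability at most $\exp\big(-t^2/(2+2bt/3)\big)$.
* **Nets.** The unit sphere in dimension at most $d$ has a $\frac12$-net $\mathcal N$ with $|\mathcal N|\le5^d$. Every vector $z$ satisfies $\|z\|\le2\max_{a\in\mathcal N}a^\top z$.
* **Kiefer and Wolfowitz (1960).** For finitely many vectors $w_i\in\mathbb R^d$, there is a distribution $\lambda$ such that $V=\sum_i\lambda_iw_iw_i^\top$ is invertible on their span and $\|w_i\|_{V^{-1}}^2\le d$ for all $i$. (Maximize $\log\det V$ on the span and differentiate toward each point mass.)

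Since $|\ddot\mu|\le\dot\mu$, the function $\log\dot\mu$ is $1$-Lipschitz. Thus, for all real $u$ and $t$,
$$
e^{-|t|}\dot\mu(u)\le\dot\mu(u+t)\le e^{|t|}\dot\mu(u).\tag{4}
$$

### C.1 Confidence widths from one Newton step

**Proof of Lemma 1.** Replace $x$ by $F^{-1/2}x$ and $\theta$ by $F^{1/2}\theta$. The logits are unchanged. Writing $v_s=v_{x_s}$, we now have
$$
\sum_sv_sx_sx_s^\top=I,\qquad\|x\|\le\xi\ \text{ for }x\in\mathcal A,\qquad\xi\sqrt\ell\le\tfrac19 .
$$
Let $z=\nabla L(\theta_*)$, and let $\bar\theta=\theta_*+z$ be the Newton iterate.

*The noise.* For a unit vector $a$, Bernstein's inequality applies to $a^\top z$ with $b=\xi$. By (1) and $\log5<1.65$,
$$
\mathbb P\big(a^\top z>1.5\sqrt\ell\big)\le e^{-\ell},\qquad\mathbb P\big(a^\top z>1.5/\xi\big)\le e^{-0.75/\xi^2}\le5^{-d}e^{-\ell}.
$$
Apply the first bound to $\pm x/\|x\|$ for each nonzero $x\in\mathcal A$, and the second to each $a\in\mathcal N$. With probability at least $1-(2|\mathcal A|+1)e^{-\ell}$,
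$$
|x^\top z|\le1.5\sqrt\ell\,\|x\|\le\tfrac16\ \text{ for all }x\in\mathcal A,\qquad\|z\|\le3/\xi.\tag{5}
$$
The rest of the proof is deterministic.

*The gradient at $\bar\theta$ is small.* Taylor's theorem, with $|\ddot\mu|\le\dot\mu$, (4), and (5), gives
$$
\mu(x_s^\top\bar\theta)=\mu(x_s^\top\theta_*)+v_s\,x_s^\top z+q_s,\qquad|q_s|\le\tfrac12e^{1/6}v_s(x_s^\top z)^2\le0.6\,v_s(x_s^\top z)^2 .
$$
The linear terms cancel the noise, because $\sum_sv_s(x_s^\top z)x_s=z$. Hence $\nabla L(\bar\theta)=-\sum_sq_sx_s$. For a unit vector $a$, Cauchy–Schwarz gives $\sum_sv_s|x_s^\top z||x_s^\top a|\le\|z\|$, so
$$
|a^\top\nabla L(\bar\theta)|\le0.6\,\max_s|x_s^\top z|\cdot\|z\|\le0.6\cdot1.5\,\xi\sqrt\ell\cdot\frac3\xi=2.7\sqrt\ell .\tag{6}
$$

*The MLE is near $\bar\theta$.* Let $B$ be the closed ball of radius $\rho=7.5\sqrt\ell$ around $\bar\theta$. By (5), every $\theta\in B$ satisfies
$$
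|x^\top(\theta-\theta_*)|\le|x^\top z|+\rho\|x\|\le9\sqrt\ell\,\|x\|\le1\qquad\text{for all }x\in\mathcal A.\tag{7}
$$
So $-\nabla^2L\succeq I/e$ on $B$, by (4). Together with (6), this gives for every unit vector $a$
$$
a^\top\nabla L(\bar\theta+\rho a)\le2.7\sqrt\ell-7.5\sqrt\ell/e<0 .
$$
The maximum of $L$ over $B$ is therefore attained in the interior, at a stationary point. Since $L$ is strictly concave, this point is its unique global maximizer. It satisfies (7), which is the claim. ∎

### C.2 Regret bound

Call the state $(\mathcal X_k,\hat\theta_{k-1})$ *good* if $x_*\in\mathcal X_k$ and every $x\in\mathcal X_k$ satisfies
$$
\Delta_x\le8\cdot2^{-k}\qquad\text{and}\qquad|x^\top(\hat\theta_{k-1}-\theta_*)|\le1 .
$$

**Lemma 4.** *Suppose that round $k$ starts in a good state. Then*
$$
n_k-r(\epsilon)\lesssim(1+\epsilon)\,d\,\big[4^kv_*\ell_k+\kappa_0(d+\ell_k)\big],\tag{8}
$$
*and, given the past, the next state is good with probability at least $1-\delta/(4k^2)$.*

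**Proof.** For $x\in\mathcal X_k$, put $\hat v_x=\dot\mu(x^\top\hat\theta_{k-1})$. By (4), $v_x/e\le\hat v_x\le ev_x$.

*Length of the round.* The Kiefer–Wolfowitz theorem, applied to the vectors $\sqrt{\hat v_x}\,x$, gives a design $\lambda$ with $\hat v_x\|x\|^2_{H_\lambda(\hat\theta_{k-1})^{-1}}\le d$ on $\mathcal X_k$. Also $v_x\le v_*+\Delta_x$, since $p(1-p)$ is $1$-Lipschitz on $[0,1]$. Thus
$$
g_k\le ed\kappa_0,\qquad4^kh_k\le ed\,(4^kv_*+8\cdot2^k).
$$
Now (8) follows from $\gamma_k\lesssim d+\ell_k$ and the AM–GM bound
$$
2^k\le4^kv_*+1/v_*\le4^kv_*+\kappa_0.\tag{9}
$$

*Accuracy.* Condition on the past and on the output of $\texttt{Round}$. The pulls of this round then form a fixed design, with Fisher information $F$. The normalizing constant in step 4 is at most $n_k^G+n_k^H\le n_k$, so $n_k\lambda_k$ dominates both $n_k^G\lambda_k^G$ and $n_k^H\lambda_k^H$ entrywise. By $v_x\ge\hat v_x/e$ and (2),
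$$
F\succeq\frac{n_k^J}{e(1+\epsilon)}H_{\lambda_k^J}(\hat\theta_{k-1})\qquad\text{for }J\in\{G,H\}.
$$
Substituting the two sample sizes gives, for all $x\in\mathcal X_k$,
$$
\|x\|_{F^{-1}}^2\le\frac e{6\gamma_k}\le\frac1{2.2\,\gamma_k},\qquad v_x^2\|x\|_{F^{-1}}^2\le\frac{e^3\,4^{-k}}{6\cdot6.1^2\cdot3^3\,\ell_k}\le\frac{4^{-k}}{17^2\,\ell_k}.
$$
Since $2.2\cdot6.1^2>81$, the first bound verifies (1) with $\mathcal A=\mathcal X_k$ and $\ell=\ell_k$. The conclusion of Lemma 1 therefore holds except with probability $(2K+1)e^{-\ell_k}\le\delta/(4k^2)$.

On that event, $|x^\top(\hat\theta_k-\theta_*)|\le1$ on $\mathcal X_k$. Integrating (4) gives $|\mu(u+t)-\mu(u)|\le(e-1)\dot\mu(u)|t|$ for $|t|\le1$. Hence, for all $x\in\mathcal X_k$,
$$
|\mu(x^\top\hat\theta_k)-\mu(x^\top\theta_*)|\le9(e-1)\sqrt{\ell_k}\,v_x\|x\|_{F^{-1}}\le\tfrac{9(e-1)}{17}\,2^{-k}<2^{-k}.
$$
Every difference of two means is thus estimated with error less than $2\cdot2^{-k}$. So $x_*$ survives step 6, and each survivor has $\Delta_x<4\cdot2^{-k}=8\cdot2^{-(k+1)}$. The next state is good. ∎

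**Proof of Theorem 2.** The first state is good whenever the warmup succeeds. By Lemma 4, every state reached is good except with probability $\delta+\sum_k\delta/(4k^2)\le2\delta$. We work on this event. In particular, if the loop ends, the remaining arm is $x_*$.

The warmup costs at most $R_B$, and pulls with gap at most $\nu$ cost at most $T\nu$ in total. Any other pull occurs in some round $k$ and has $\tau\le\Delta_x\le8\cdot2^{-k}$, so $k\le m:=\lfloor\log_2(8/\tau)\rfloor$. By (8), these pulls cost at most
$$
\sum_{k\le m}8\cdot2^{-k}n_k\le8r(\epsilon)+C'(1+\epsilon)\,d\,\Big[v_*\ell_m\sum_{k\le m}2^k+\kappa_0\sum_{k\ge1}2^{-k}(d+\ell_k)\Big],
$$
where $C'$ is an absolute constant and $n_k=0$ for rounds that never start. We have $\ell_k\lesssim\log(Kk/\delta)$. The first sum in brackets is at most $16/\tau$, and the second is $\lesssim d+\log(K/\delta)$. The theorem follows. ∎

**Remark 2.** Without (9), the term $2^k$ would contribute order $d\,m\,\ell_m$ to the regret. This contribution arises in the original calculation, although (3) records it without the factor $\ell_m$. Inequality (9) shows that the other two terms already cover it.

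**Proof of Corollary 3.** The failure event contributes at most $2\delta T=2$ to the expected regret. For $\nu\ge1/T$, the first logarithm in Theorem 2 is $\lesssim\log(KT)$. Taking $\nu=1/T$ gives the gap-dependent bound. Taking $\nu=\max\{1/T,\sqrt{dv_*\log(KT)/T}\}$ gives the other bound when this value is at most $1$. When it exceeds $1$, that bound follows from $R_T\le T$. ∎
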